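# Identifiability conditions for skewed normal mean-variance mixtures from the feasible set of joint probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the feasible set of a linear joint probabilistic constraint determines the model behind it. The rows are nondegenerate normal mean-variance mixtures in dimension $n\ge2$, the confidence level $p$ exceeds $1/2$, and the set is known for every right-hand side. For at least three rows joined by a decision-independent Archimedean copula, we prove that one skewed row is enough, provided it is not generalized hyperbolic of index zero. Among such models, the set then determines the law of every row, the level $p$, and the generator on $[p,1]$ up to a factor. No moment assumption is needed. Under further conditions we treat other copulas, two rows, decision-dependent generators and a single right-hand side. We also show that uniqueness can fail for Gaussian rows, for index-zero rows and, at every level, for a single row.

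*Keywords:* Probabilistic constraints, Normal mean-variance mixture distributions, Archimedean copulas, Identifiability

## 1. Introduction

Consider the linear program

$$\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q,\tag{1}$$

where $Q\subset\mathbb R^n$, $n\geq 2$, $D\in\mathbb R^K$, $p\in(1/2,1)$, and $V$ is a random matrix with rows $v_1,\dots,v_K$. If $P_{i,x}$ is the distribution function of $v_i^Tx$ and $C_x$ is the copula of $Vx$, the probabilistic constraint reads

$$C_x\big(P_{1,x}(D_1),\dots,P_{K,x}(D_K)\big)\ge p.\tag{2}$$

Nguyen and Lisser [12] study (1) for normal mean-variance mixture rows. To handle Archimedean dependence, they approximate each mixing variable by a constant and modify the level. This suggests a question. *Can a change of the mixing laws be compensated exactly by changing the other parameters, the copula and the level? Or does the feasible set determine the model?*

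One might expect compensation, since (2) reveals a single level set and does not reveal its level. For Gaussian rows compensation does occur. We show that skewness prevents it when there are at least three rows and the copula does not depend on $x$, with one exceptional family.

### 1.1. Survey of literature

Most work on (2) goes from the model to the set. Henrion and Strugarek [5] proved convexity at high levels for independent Gaussian rows. Cheng, Houda and Lisser [3] considered elliptical rows with an Archimedean copula. After [12], Nguyen, Lisser and Liu [13] treated decision-dependent copulas, and Zhang and Lisser [16, 17] obtained eventual convexity for skewed generalized hyperbolic laws. We know of no earlier treatment of the converse direction.

The closest uniqueness results start from numerical probabilities. Korsholm [7] studied the semiparametric mean-variance mixture model, in which the mixture itself is observed. Nguyen and Nguyen [14] recently characterized the compact supports on which a location-scale Gaussian mixture is determined by its density. Kong and Zuo [6] proved that smooth halfspace depth contours, given with their depths, determine a distribution. Nagy [11] showed that depth does not do so in general. Giorgi and McNeil [4] studied these contours for generalized hyperbolic laws, using a canonical form similar to (3) below.

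In our results no probability value is observed, and the mixing laws are arbitrary. The level and the dependence between the rows are among the unknowns.

### 1.2. Why skewed normal mean-variance mixtures?

**Definition 1.1.** A *row* is a random vector
$$v=\mu+W\gamma+\sqrt W\,\Sigma^{1/2}Z,$$
where $\mu,\gamma\in\mathbb R^n$, $\Sigma$ is positive definite, $Z\sim N_n(0,I)$, and $W>0$ is independent of $Z$ with law $\nu$ (see [8]). The row is *skewed* if $\gamma\ne0$ and $W$ is not constant. Otherwise it is elliptical.

Replacing $(W,\gamma,\Sigma)$ by $(W/b,b\gamma,b\Sigma)$ with $b>0$ does not change $v$. We call this *rescaling*.

**Definition 1.2.** A row has *index zero* if $\nu$ is one of the laws
$$\nu_{\alpha,\beta}(dw)\propto w^{-1}e^{-\alpha/w-\beta w}\,dw,\qquad\alpha,\beta>0.$$
After rescaling, $\alpha=\beta=\omega/2$. Then $\log W$ has density proportional to $e^{-\omega\cosh y}$, and we denote its distribution function by $\Pi_\omega$. In this normalization we write $v\sim H_\omega(\mu,\gamma,\Lambda)$, where $\Lambda=\omega\Sigma$. A row is *generic* if it is skewed and not of index zero.

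Every skewed row with bounded $W$, as in [12], is generic. So are the skewed $t$, normal inverse Gaussian and variance gamma rows.

**Definition 1.3.** A *model* consists of $K$ row laws, a level $p\in(1/2,1)$, and copulas $C_x$ for $x\neq0$. Its *feasible set* is
$$\mathcal M=\{(x,D)\in(\mathbb R^n\setminus\{0\})\times\mathbb R^K:\ (2)\text{ holds}\}.$$
The copula is *fixed* if it does not depend on $x$.

We assume throughout that copulas are strictly increasing where positive: $C(u)<C(u')$ whenever $u\le u'$, $u\ne u'$ and $C(u')>0$. All Archimedean copulas, and all copulas with a positive density, have this property. The copulas are inputs of the model, and we do not require a random matrix that realizes them for all $x$. Objects of a second model, with the same $n$ and $K$, carry a tilde.

The probability attached to an elliptical row depends on one scalar, so its level sets say nothing about their labels. For a skewed row it depends on two scalars. The slope of its level curves is then a ratio of Laplace transforms of $\nu$, and this ratio determines $\nu$.

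The main result is Theorem 2.9. Theorems 2.10 and 2.14 give variants, and Section 3 gives counterexamples.

## 2. Recovering the model from its feasible set

### 2.1. Preliminaries

For a row $v$ and $x\ne0$, put
$$|x|=\sqrt{x^T\Sigma x},\qquad a(x)=\frac{\gamma^Tx}{|x|},\qquad F(t,a)=\mathbb E\,\Phi\Big(\frac{t-aW}{\sqrt W}\Big),$$
where $\Phi$ is the standard normal distribution function. Since $n\ge2$, $a(x)$ takes all values near $0$. Define $\xi_u(a)$ by $F(\xi_u(a),a)=u$. The distribution function and the quantiles of $v^Tx$ are

$$P_x(D)=F\Big(\frac{D-\mu^Tx}{|x|},a(x)\Big),\qquad q_u(x)=\mu^Tx+|x|\,\xi_u(a(x)).\tag{3}$$

We have $q_u(-x)=-q_{1-u}(x)$. For $u>1/2$, the function
$$e_u(x)=q_u(x)+q_u(-x)$$
is therefore positive. It is also continuous and positively homogeneous, so it is comparable to a norm.

For $A,B>0$ and $k\in\mathbb Z$, let
$$I_k(A,B)=\int w^{k-1/2}e^{-A/w-Bw}\,\nu(dw),\qquad R=\frac{I_1}{I_0}.$$
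These integrals are finite for every $\nu$, and $\partial_AI_k=-I_{k-1}$, $\partial_BI_k=-I_{k+1}$. For $ta\ne0$ and $(A,B)=(t^2/2,a^2/2)$,

$$F_t=\frac{e^{at}I_0}{\sqrt{2\pi}},\qquad F_a=-\frac{e^{at}I_1}{\sqrt{2\pi}}.\tag{4}$$

Thus the level curve of $F$ through $(t,a)$ has slope $dt/da=R(t^2/2,a^2/2)$.

**Lemma 2.1.**

*(a) $(\log R)_{AB}=R_A-(1/R)_B$.*

*(b) The restriction of $R$ to any nonempty open rectangle determines $\nu$.*

*(c) For $\nu_{\alpha,\beta}$ we have $R=\sqrt{(A+\alpha)/(B+\beta)}$. Conversely, suppose this formula holds for some real $\alpha,\beta$ on an open rectangle where $A+\alpha>0$ and $B+\beta>0$. Then $\alpha,\beta>0$ and $\nu=\nu_{\alpha,\beta}$.*

*(d) If $W$ is not constant, then $R_A>0$, $R_B<0$, and $\log I_0$ is strictly convex in $A$.*

*(e) For fixed $B$, $R(A,B)=o(A)$ as $A\to\infty$.*

*Proof.* We have $(\log I_0)_B=-R$ and $(\log I_1)_A=-1/R$. This gives (a), and also $(\log I_0)_A=-(1+R_A)/R$. Hence $R$ determines $I_0$ on the rectangle up to a factor. By uniqueness of the Laplace transform in $B$, it determines $\nu$ up to a factor, which proves (b). This argument applies to any nonzero positive measure for which $I_0$ is finite on the rectangle.

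For the measure $w^{-1}e^{-\alpha/w-\beta w}dw$, with $A'=A+\alpha>0$ and $B'=B+\beta>0$,
$$I_0=\sqrt{\pi/A'}\,e^{-2\sqrt{A'B'}},\qquad I_1=\sqrt{\pi/B'}\,e^{-2\sqrt{A'B'}}.$$
This measure is finite only if $\alpha,\beta>0$, and (c) follows.

Part (d) is the strict Cauchy–Schwarz inequality $I_k^2<I_{k-1}I_{k+1}$ for $k=0,1,-1$.

For (e), $R$ is bounded if $W$ is bounded. Otherwise, for every $m>0$ there is $c_m>0$ such that $I_0\ge c_me^{-A/m}$. Now $R$ is the mean of $w$ under the probability measure $I_0^{-1}w^{-1/2}e^{-A/w-Bw}\nu(dw)$. Jensen's inequality gives
$$e^{BR}\le I_0^{-1}\int w^{-1/2}e^{-A/w}\,\nu(dw)\le I_0^{-1}A^{-1/2}.$$
Hence $\limsup BR/A\le1/m$ for every $m$. $\square$

The next computation uses the hyperbolic coordinates of Barndorff-Nielsen [1].

**Lemma 2.2.** *Let $\nu=\nu_{\omega/2,\omega/2}$ and write*
$$t=\sqrt\omega\,\sinh\frac{\delta+\sigma}2,\qquad a=\sqrt\omega\,\sinh\frac{\delta-\sigma}2.\tag{5}$$
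*Then $F(t,a)=\Pi_\omega(\sigma)$. Consequently, for $v\sim H_\omega(\mu,\gamma,\Lambda)$ and $u=\Pi_\omega(\sigma)$,*
$$q_u(x)=\mu^Tx+\cosh\sigma\;\gamma^Tx+\sinh\sigma\,\sqrt{x^T\Lambda x+(\gamma^Tx)^2}.\tag{6}$$
*For $\sigma>0$, $\Pi_\omega(\sigma)$ is strictly increasing in $\omega$.*

*Proof.* A curve on which $\sigma$ is constant has slope $\sqrt{(\omega+t^2)/(\omega+a^2)}=R$, so $F$ is constant on it. As $\delta\to\infty$ we have $a\to\infty$ and $t/a\to e^\sigma$. The constant is therefore $\mathbb P(W\le e^\sigma)$. The curve has equation $t=a\cosh\sigma+\sqrt{\omega+a^2}\sinh\sigma$, which gives (6). Finally, with $Y=\log W$,
$$\partial_\omega\big(2\Pi_\omega(\sigma)-1\big)=-\operatorname{Cov}\big(\mathbf 1_{|Y|\le\sigma},\cosh Y\big)>0.\qquad\square$$

**Lemma 2.3.** *If $W$ is not constant and $a\ne0$, then $\xi_u(a)+\xi_{1-u}(a)$ is not constant in $u$ on any interval $(p,1)$.*

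*Proof.* Suppose it equals $2m$. Then $F_t(m+y,a)=F_t(m-y,a)$ for large $y$. With $k(t)=I_0(t^2/2,a^2/2)$, formula (4) gives
$$e^{2ay}k(y+m)=k(y-m).$$
So $m\ne0$, and $\log k(t)+at^2/(2m)$ is periodic for large $t$. By Lemma 2.1(d), it is a strictly convex function of $t^2/2$. Such a function cannot take one value three times. $\square$

### 2.2. Individual chance constraints

For two rows $v,\tilde v$, let
$$h_x=\tilde P_x\circ P_x^{-1},$$
extended to an increasing homeomorphism of $[0,1]$. Thus $q_u(x)=\tilde q_{h_x(u)}(x)$. If $h_x$ does not depend on $x$, the two rows define the same individual constraints, with the levels relabelled.

**Definition 2.1.** Two skewed rows are *aligned* if, after rescaling $\tilde v$,
$$\tilde\mu=\mu+d\gamma,\qquad\tilde\gamma=\kappa\gamma,\qquad\tilde\Sigma=\Sigma+\rho\gamma\gamma^T$$
for some real $d,\rho$ and $\kappa\neq0$.

For aligned rows, put $a=a(x)$ and $s=\sqrt{1+\rho a^2}$. Then (3) gives
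$$\xi_u(a)=da+s\,\tilde\xi_{h_x(u)}(\kappa a/s).\tag{7}$$
In particular, $h_x$ depends on $x$ only through $a(x)$.

**Lemma 2.4.** *Let $v,\tilde v$ be aligned. Suppose that, for some $\eta>0$, the restriction of $h_x$ to $(p,1)$ is the same for all $x$ with $|a(x)|<\eta$. Then one of the following holds:*

*(E1) $v$ and $\tilde v$ have the same law.*

*(E2) After rescaling, $v\sim H_\omega(\mu,\gamma,\Lambda)$ and $\tilde v\sim H_{\tilde\omega}(\mu,\gamma,\Lambda)$ with $\omega\ne\tilde\omega$.*

*Proof.* There are two steps.

(i) The evenness of the slope in $a$ forces $d=\rho=0$.

(ii) The equation of Lemma 2.1(a) forces $\kappa=1$ or index zero.

*Proof of (i).* Shrink $\eta$ so that $a(x)$ covers $(-\eta,\eta)$. Differentiate (7) in $a$ at fixed $u$, using $s'=\rho a/s$ and $(a/s)'=s^{-3}$. For $0<|a|<\eta$ and all large $t$, we obtain

$$s^2R\Big(\frac{t^2}2,\frac{a^2}2\Big)=d+\rho at+r(t-da),\qquad r(y):=\kappa\tilde R\Big(\frac{y^2}{2s^2},\frac{\kappa^2a^2}{2s^2}\Big).\tag{8}$$

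The left side and the function $r$ are unchanged when $a$ is replaced by $-a$. Hence
$$r(t+da)-r(t-da)=2\rho at$$
for large $t$. If $d=0$, then $\rho=0$.

If $d\ne0$, then $r(y)-\rho y^2/(2d)$ is periodic for large $y$. Lemma 2.1(e) gives $r(y)=o(y^2)$, so again $\rho=0$. But then $r$ is periodic for large $y$, whereas it is strictly monotone by Lemma 2.1(d). So $d=\rho=0$.

*Proof of (ii).* Now (8) says that
$$R(A,B)=\kappa\tilde R(A,\kappa^2B)$$
on an open rectangle. In particular $\kappa>0$. If $\kappa=1$, Lemma 2.1(b) gives (E1).

Let $\kappa\ne1$. Denote by $E$ the common value of the two sides of Lemma 2.1(a) for $\tilde R$ at $(A,\kappa^2B)$. Then
$$(\log R)_{AB}=\kappa^2E,\qquad R_A-(1/R)_B=\kappa E.$$
These are equal, so $E=0$. The first identity gives $R=f(A)/g(B)$ with $f,g>0$, and the second gives $ff'=gg'$. Both products therefore equal one constant, which is positive because $R_A>0$. Hence
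$$R^2=\frac{A+\alpha}{B+\beta},$$
with positive numerator and denominator.

By Lemma 2.1(c), $\nu=\nu_{\alpha,\beta}$ and $\tilde\nu=\nu_{\alpha,\kappa^2\beta}$. Rescale both rows by the same factor so that $\alpha=\beta=\omega/2$. Then $W'=\kappa\tilde W$ has law $\nu_{\kappa\omega/2,\kappa\omega/2}$, and
$$\tilde v=\mu+W'\gamma+\sqrt{W'}\,(\Sigma/\kappa)^{1/2}Z.$$
This is (E2) with $\tilde\omega=\kappa\omega$ and $\Lambda=\omega\Sigma$. $\square$

**Theorem 2.5.** *Let $v$ be a skewed row and $\tilde v$ any row. Suppose that the restriction of $h_x$ to $(p,1)$ does not depend on $x$. Then (E1) or (E2) holds.*

*Proof.* Denote the common restriction by $h$, so that $q_u=\tilde q_{h(u)}$ for $u>p$. By Lemma 2.4, it suffices to prove that the rows are aligned. We show in turn:

(i) $\tilde v$ is skewed, and $\tilde\gamma$ is parallel to $\gamma$.

(ii) After rescaling, the locations and the dispersion forms agree on $\gamma^\perp=\{x:\gamma^Tx=0\}$.

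(iii) The two dispersion forms give $\gamma^\perp$ the same orthogonal line.

*Proof of (i).* By Lemma 2.3, the nonzero $x$ for which $q_u(x)-q_u(-x)$ is constant in $u\in(p,1)$ are exactly those of $\gamma^\perp$. The corresponding set for $\tilde v$ is the same. If $\tilde v$ were elliptical, this set would contain every nonzero $x$. So $\tilde v$ is skewed and $\tilde\gamma^\perp=\gamma^\perp$.

*Proof of (ii).* Fix $u$ close to $1$. On $\gamma^\perp$ we have $q_u(x)=\mu^Tx+\xi_u(0)|x|$ with $\xi_u(0)>0$, and likewise for $\tilde v$. Comparing odd parts gives $\tilde\mu-\mu\in\mathbb R\gamma$. Comparing even parts shows that the forms $\Sigma$ and $\tilde\Sigma$ are proportional on $\gamma^\perp$. We rescale $\tilde v$ to make them equal there.

*Proof of (iii).* Let $z$ and $\tilde z$ be the multiples of $\Sigma^{-1}\gamma$ and $\tilde\Sigma^{-1}\gamma$ with $\gamma^Tz=\gamma^T\tilde z=1$. The map $Jx=2(\gamma^Tx)z-x$ preserves $|x|$ and $\gamma^Tx$, so it preserves $e_u$. The analogous map $\tilde J$ preserves $\tilde e_{h(u)}=e_u$. Since
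$$(J\tilde J)^kz=z+2k(z-\tilde z)$$
and $e_u$ is comparable to a norm, we get $z=\tilde z$. With (ii), this gives $\tilde\Sigma=\Sigma+\rho\gamma\gamma^T$. $\square$

By (6), the hypothesis of the theorem does hold in case (E2), with $h=\Pi_{\tilde\omega}\circ\Pi_\omega^{-1}$. So this exception cannot be removed.

**Corollary 2.6.** *If two rows satisfy $q_u=\tilde q_u$ for all $u\in(p,1)$, then they have the same law.*

*Proof.* If one row is skewed, apply Theorem 2.5. Case (E2) is excluded by the last assertion of Lemma 2.2.

If both rows are elliptical, the odd part of $q_u$ shows that they have the same centre. For each $x$, the functions $P_x$ and $\tilde P_x$ are analytic to the right of their common centre, and they agree on a half-line. By symmetry they agree everywhere. The Cramér–Wold theorem concludes the proof. $\square$

### 2.3. Joint chance constraints with a fixed copula

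For two models with $K\ge2$, write
$$h_{i,x}=\tilde P_{i,x}\circ P_{i,x}^{-1},\qquad S_x=\{C_x=p\},\qquad\tilde S_x=\{\tilde C_x=\tilde p\}.$$
For a fixed copula we write $S$ in place of $S_x$. The first lemma does not need the copulas to be fixed.

**Lemma 2.7.** *If $\mathcal M=\tilde{\mathcal M}$, then for every $x\neq0$ the map $(h_{1,x},\dots,h_{K,x})$ sends $S_x$ onto $\tilde S_x$. Moreover, $h_{i,x}(p)=\tilde p$ for each $i$.*

*Proof.* This map is an order-preserving homeomorphism of $[0,1]^K$. It sends $\{C_x\ge p\}\cap(0,1)^K$ onto the corresponding set of the second model. By strict monotonicity, the closure of this set is $\{C_x\ge p\}$, and the minimal elements of the closure form $S_x$. Finally, each coordinate projection of $S_x$ is $[p,1]$. $\square$

The next lemma uses the inscribed-triangle construction of web geometry [2]. It requires no smoothness.

**Lemma 2.8.** *Let $K\ge3$, and let $C,\tilde C$ be copulas. At most one $K$-tuple of increasing homeomorphisms $[p,1]\to[\tilde p,1]$ sends $S=\{C=p\}$ onto $\{\tilde C=\tilde p\}$.*

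*Proof.* It suffices to show that increasing homeomorphisms $g_1,\dots,g_K$ of $[p,1]$ which together preserve $S$ are all the identity. We prove this for $g_1$. Setting the remaining coordinates equal to $1$, we may take $K=3$.

If $C(u)\ge p$, lowering any one coordinate of $u$ leads to exactly one point of $S$. In particular, two coordinates of a point of $S$ determine the third. The dependence is continuous, since $S$ is compact.

Suppose that $g_1$ is not the identity. Then it has fixed points $\alpha<\beta$ with no fixed point between them. Define $b$ by $(\alpha,b,1)\in S$. Then $g_2(b)=b$.

For $r\in[\alpha,\beta]$, define successively $r_2\le b$, $r_3\le1$ and $\theta(r)\le\beta$ by
$$(r,r_2,1)\in S,\qquad(\beta,r_2,r_3)\in S,\qquad(\theta(r),b,r_3)\in S.$$
They exist because $C$ is at least $p$ at the points $(r,b,1)$, $(\beta,r_2,1)$ and $(\beta,b,r_3)$.

The map $\theta$ is continuous and strictly decreasing, with $\theta(\alpha)=\beta$ and $\theta(\beta)=\alpha$. So it has a unique fixed point $r^*$, which lies in $(\alpha,\beta)$. Applying $(g_1,g_2,g_3)$ to the three displayed points gives $\theta\circ g_1=g_1\circ\theta$. Hence $g_1(r^*)=r^*$, a contradiction. $\square$

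An Archimedean copula has the form $C(u)=\psi^{(-1)}\big(\sum_i\psi(u_i)\big)$. We normalize the generators of the two models by $\psi(p)=\tilde\psi(\tilde p)=1$. Then $S=\{\sum_i\psi(u_i)=1\}$, and applying $\tilde\psi^{-1}\circ\psi$ to each coordinate sends $S$ onto $\tilde S$. So if $K\ge3$, $\mathcal M=\tilde{\mathcal M}$, and $C_x,\tilde C_x$ are Archimedean, the two lemmas give

$$h_{i,x}=\tilde\psi_x^{-1}\circ\psi_x\quad\text{on }[p,1],\qquad i=1,\dots,K.\tag{9}$$

**Theorem 2.9.** *Consider two models with fixed copulas $C$ and $\tilde C$. Suppose that:*

*(1) $K\ge3$.*

*(2) At least one row of the first model is generic.*

*(3) $\mathcal M=\tilde{\mathcal M}$.*

*Then $p=\tilde p$, and $\tilde v_i$ has the law of $v_i$ for every generic row $v_i$. If all rows are generic, then also $\{C=p\}=\{\tilde C=p\}$.*

*If both copulas are Archimedean, then under (1)–(3) alone, $\tilde v_i$ has the law of $v_i$ for every $i$, and $\psi=\tilde\psi$ on $[p,1]$.*

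*Proof.* By Lemmas 2.7 and 2.8, the restriction of $h_{i,x}$ to $[p,1]$ does not depend on $x$. For a generic row, Theorem 2.5 then gives (E1). For that row $h_{i,x}$ is the identity, so $\tilde p=h_{i,x}(p)=p$. If all rows are generic, Lemma 2.7 gives $S=\tilde S$.

In the Archimedean case, (9) applied to the generic row gives $\psi=\tilde\psi$ on $[p,1]$. By (9) again, every $h_{i,x}$ is the identity on $[p,1]$. Corollary 2.6 completes the proof. $\square$

*Remark.* In the Archimedean case nothing more can be recovered, because (2) does not involve the values of $\psi$ on $[0,p)$.

#### 2.3.1. A single right-hand side

When the vectors and matrices of the model are known, a small piece of one boundary can determine all the mixing laws. Fix $D$ and put
$$M=\{x:(x,D)\in\mathcal M\},\qquad t_i(x)=\frac{D_i-\mu_i^Tx}{\sqrt{x^T\Sigma_ix}}.$$

**Theorem 2.10.** *Consider two models with $K\ge2$, fixed copulas, and the same parameters $(\mu_i,\gamma_i,\Sigma_i)$. Suppose that, at some $x_0\neq0$:*

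*(1) The constraint of the first model holds with equality.*

*(2) The map $x\mapsto(t_i(x),a_i(x))_{i\le K}$ has rank $2K$.*

*(3) $M$ and $\tilde M$ coincide in a neighbourhood of $x_0$.*

*Then $\nu_i=\tilde\nu_i$ for every $i$.*

Condition (2) holds, for example, if the $3K$ vectors $\mu_i,\gamma_i,\Sigma_ix_0$ are linearly independent.

*Proof.* By conditions (2) and (3), the inequalities
$$C\big((F_i(t_i,a_i))_i\big)\ge p\qquad\text{and}\qquad\tilde C\big((\tilde F_i(t_i,a_i))_i\big)\ge\tilde p$$
are equivalent on an open box of $\mathbb R^{2K}$ around the image of $x_0$. By continuity and strict monotonicity in $t_2$, their equality sets in the box coincide.

Hold all coordinates except $t_1,a_1,t_2$ at their base values. For $(t_1,a_1)$ near its base value, exactly one $t_2$ in the box gives equality. This $t_2$ is determined by $F_1(t_1,a_1)$, and it determines $\tilde F_1(t_1,a_1)$. So $\tilde F_1$ is locally constant along the level curves of $F_1$.

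By (4), $R_1=\tilde R_1$ on an open rectangle, and Lemma 2.1(b) gives $\nu_1=\tilde\nu_1$. The other rows are treated in the same way. $\square$

### 2.4. Joint chance constraints with two rows or a decision-dependent copula

In these cases Lemma 2.8 no longer makes $h_{i,x}$ independent of $x$. We use two different directions of skewness instead.

**Definition 2.2.** A row is *conic at level $p$* if $q_p(x)=m^Tx+\sqrt{x^T\Gamma x}$ for some vector $m$ and positive definite $\Gamma$.

Elliptical rows are conic at every level above $1/2$. By (6), so are index-zero rows.

**Lemma 2.11.** *A skewed row with $0<t_{\min}\le W\le t_{\max}<\infty$ is not conic at any level $p>1/2$.*

*Proof.* Suppose that it is conic. The odd and even parts of $q_p(x)-\mu^Tx$ are invariant under all linear maps preserving $|x|$ and $\gamma^Tx$. Hence $m=\mu+d\gamma$ and $\Gamma=b_0\Sigma+b_1\gamma\gamma^T$, with $b_0>0$. For $a$ near $0$,
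$$\xi_p(a)=da+\sqrt{b_0+b_1a^2}.$$

If $b_1=0$, then $\xi_p'$ is constant. But $\xi_p$ is positive and increasing near $0$. By Lemma 2.1(d), $\xi_p'(a)=R(\xi_p(a)^2/2,a^2/2)$ is then strictly increasing for small negative $a$, a contradiction.

If $b_1\ne0$, the complex conic $(t-da)^2-b_1a^2=b_0$ is a connected Riemann surface, isomorphic to $\mathbb C\setminus\{0\}$. The bounds on $W$ make $F$ entire on $\mathbb C^2$. Since $F=p$ on an arc of the conic, $F=p$ on all of it. The conic is invariant under $(t,a)\mapsto(-t,-a)$, while $F(-t,-a)=1-F(t,a)$. This forces $p=1/2$, again a contradiction. $\square$

**Corollary 2.12.** *If a model has a row as in Lemma 2.11, then no model whose rows are all elliptical has the same feasible set. This holds for every $K\geq1$ and for arbitrary copulas, strictly increasing or not.*

*Proof.* For any copula, $q_{i,p}(x)=\inf\{D_i:(x,D)\in\mathcal M\}$. Apply Lemma 2.11. $\square$

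For such a model, replacing the mixing variables by constants cannot be made exact for all right-hand sides, however the other parameters are recalibrated.

**Lemma 2.13.** *Let $n\ge3$. If $v$ is not conic at level $p$ and $q_p=\tilde q_{\tilde p}$, then $v$ and $\tilde v$ are aligned.*

*Proof.* Neither row is conic at its level, so both are skewed. Let
$$\mathcal G=\{g\in GL_n(\mathbb R):\ q_p\circ g-q_p\text{ is linear}\}.$$
This closed group preserves $e_p$. It is therefore compact and preserves an inner product. It contains the group $\mathcal H\cong SO(n-1)$ of $\Sigma$-rotations preserving $\gamma^Tx$. Since $\mathcal H$ fixes a nonzero vector, it is a standard $SO(n-1)$ for the invariant inner product.

For $n\ge3$, the action of $SO(n-1)$ on $\mathfrak{so}(n)/\mathfrak{so}(n-1)\cong\mathbb R^{n-1}$ is irreducible. So the identity component of $\mathcal G$ is $\mathcal H$ or $SO(n)$. In the second case, averaging $q_p\circ g$ over $SO(n)$ writes $q_p$ as a linear form plus a multiple of a Euclidean norm. The multiple is positive because $e_p>0$, so $v$ would be conic.

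Thus the identity component is $\mathcal H$, and by the same argument it is $\tilde{\mathcal H}$. The forms $\tilde\gamma^Tx$, $(\tilde\mu-\mu)^Tx$ and $x^T\tilde\Sigma x$ are therefore $\mathcal H$-invariant. The invariant linear forms are the multiples of $\gamma^Tx$. The invariant quadratic forms are spanned by $x^T\Sigma x$ and $(\gamma^Tx)^2$. This proves alignment. $\square$

**Theorem 2.14.** *Consider two models with $n\ge3$ and $\mathcal M=\tilde{\mathcal M}$. Suppose that:*

*(1) The rows $v_1,v_2$ are not conic at level $p$; for instance, they are as in Lemma 2.11.*

*(2) $\gamma_1$ and $\gamma_2$ are linearly independent.*

*(3) Either $K=2$ and both copulas are fixed, or $K\ge3$ and all $C_x,\tilde C_x$ are Archimedean, with arbitrary dependence on $x$.*

*Then $p=\tilde p$, each $\tilde v_i$ has the law of $v_i$, and $S_x=\tilde S_x$ for every $x$. When $K\geq3$, we also have $\psi_x=\tilde\psi_x$ on $[p,1]$.*

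*Proof.* By Lemma 2.7, $q_{i,p}=\tilde q_{i,\tilde p}$. For $i=1,2$, Lemma 2.13 shows that $v_i$ and $\tilde v_i$ are aligned. So $h_{i,x}$ depends only on $a_i(x)$.

If $K=2$, the sets $S,\tilde S$ are graphs of decreasing bijections $\iota,\tilde\iota$, and $h_{2,x}\circ\iota=\tilde\iota\circ h_{1,x}$ on $[p,1]$. If $K\ge3$, then $h_{1,x}=h_{2,x}$ on $[p,1]$ by (9). In both cases, each of these two restrictions determines the other by a rule that does not involve $x$.

Choose $x_0\ne0$ in $\gamma_1^\perp\cap\gamma_2^\perp$. At $x_0$, the gradient of $a_i$ is a positive multiple of $\gamma_i$. Hence $(a_1(x),a_2(x))$ covers a square $(-\eta,\eta)^2$. Varying one coordinate at a time shows that the restriction of $h_{i,x}$ to $[p,1]$ is the same for all $x$ with $|a_i(x)|<\eta$.

Lemma 2.4 now applies, and condition (1) excludes (E2). So $h_{1,x}$ and $h_{2,x}$ are the identity for every $x$, and $p=\tilde p$. The remaining assertions follow from Lemma 2.7, formula (9) and Corollary 2.6. $\square$

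## 3. Different models with the same feasible set

### 3.1. Individual chance constraints case

Theorem 2.9 fails for $K=1$, even if $\mu,\gamma,\Sigma$ and $p$ are known.

**Theorem 3.1.** *Fix $p\in(1/2,1)$. For a dense set of $\omega>0$, there is a bounded continuous function $T\not\equiv0$ with the following property. For $|\tau|<1/\|T\|_\infty$, the function $(1+\tau T)\Pi_\omega'$ is a probability density. If it is taken as the density of $\log W$, then $q_p$ does not depend on $\tau$, for every choice of $\mu,\gamma,\Sigma$.*

*For $\gamma\ne0$, these rows have pairwise distinct laws, and they are generic when $\tau\ne0$.*

*Proof.* We intertwine the mixing integral with a differential operator, in the spirit of Slepian and Pollak [15]. Put $\Omega(y)=\omega\cosh y$ and $\sigma_p(\omega)=\Pi_\omega^{-1}(p)>0$. The steps are as follows.

(i) We find a differential identity for the Gaussian kernel.

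(ii) We construct a bounded $T$ from each eigenfunction $\varphi$ of a Schrödinger operator.

(iii) We show that this $T$ leaves $q_p$ unchanged if $\varphi(\sigma_p(\omega))=0$.

(iv) We show that such an eigenfunction exists for a dense set of $\omega$.

*Proof of (i).* In the coordinates (5), with $w=e^y$, the quantity $(t-aw)/\sqrt w$ equals
$$L=2\sqrt\omega\Big(\sinh\frac\sigma2\cosh\frac\delta2\cosh\frac y2-\cosh\frac\sigma2\sinh\frac\delta2\sinh\frac y2\Big).$$
Put $m=(\cosh\sigma+\cosh y)/2$. Differentiation gives
$$L_{\sigma\sigma}=L_{yy},\qquad L_\sigma^2-L_y^2=\omega m,\qquad L_\sigma\sinh\sigma+L_y\sinh y=mL.$$
Since $\Phi''(L)=-L\Phi'(L)$, the kernel $k=\Phi(L)$ satisfies
$$k_{\sigma\sigma}+\Omega'(\sigma)k_\sigma=k_{yy}-\Omega'(y)k_y.\tag{10}$$

*Proof of (ii).* Let
$$U_\omega(y)=\frac{\omega^2}4\sinh^2y+\frac\omega2\cosh y.$$
The operator $-d^2/dy^2+U_\omega$ on $L^2(\mathbb R)$ has positive discrete spectrum, and its eigenfunctions tend to $0$ at infinity. Let $\varphi$ be a real eigenfunction with eigenvalue $\lambda$. Put $N=e^{-\Omega/2}\varphi$ and $T=e^{\Omega}N'$. Then

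$$N''+\Omega'N'=-\lambda N,\qquad T'=-\lambda e^{\Omega}N,\qquad(e^{-\Omega}T')'=-\lambda e^{-\Omega}T.\tag{11}$$

For large $|y|$, we have $U_\omega>\lambda$, and the function $\bar\varphi=e^{-\Omega/2-|y|/2}$ satisfies $\bar\varphi''\le(U_\omega-\lambda)\bar\varphi$. The maximum principle gives $\varphi=O(\bar\varphi)$. Thus $T'=O(e^{-|y|/2})$, so $T$ and $T'$ are bounded. Also $T\not\equiv0$ and $\int Te^{-\Omega}=\int N'=0$.

*Proof of (iii).* Fix $\delta$ and let
$$G(\sigma)=\int k\,Te^{-\Omega}\,dy.$$
The first two derivatives of $k$ grow at most exponentially in $y$, locally uniformly in $\sigma$. We may therefore differentiate under the integral and integrate by parts. By (10) and (11),
$$G''+\Omega'G'=-\lambda G.$$
As $\sigma\to+\infty$, we have $L\to+\infty$ for each $y$, so $G\to\int Te^{-\Omega}=0$.

The functions $G$ and $N$ solve the same equation, so
$$e^{\Omega}(GN'-G'N)=GT+G'T'/\lambda$$
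is constant. Along some sequence tending to $+\infty$, both $G$ and $G'$ tend to $0$. The constant is thus zero, and $G$ is a multiple of $N$.

By Lemma 2.2, the perturbed function $F$ equals $\Pi_\omega(\sigma)+\tau G(\sigma)/\int e^{-\Omega}$. If $\varphi(\sigma_p)=0$, it equals $p$ on the whole curve $\sigma=\sigma_p$. Along this curve $a$ runs over $\mathbb R$. So $\xi_p$, and hence $q_p$, does not depend on $\tau$.

*Proof of (iv).* Let $\varphi_{j,\omega}$ be the $j$-th even eigenfunction, normalized by $\varphi_{j,\omega}(0)=1$, and let $\lambda_j(\omega)$ be its eigenvalue. For $\omega<\omega'$ we have $U_\omega\le U_{\omega'}\le(\omega'/\omega)^2U_\omega$. By the min-max principle, $\lambda_j$ is continuous and nondecreasing. Hence $\varphi_{j,\omega}$ depends continuously on $\omega$, in $C^1$ on compact sets.

Fix $\omega_1<\omega_2$. For every $b>1$ there is a constant $c_b$ such that
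$$U_{\omega_2}(y)\le b^2U_{\omega_1}(by)+c_b.$$
Min-max and a dilation give $\lambda_j(\omega_2)\le b^2\lambda_j(\omega_1)+c_b$. Therefore $\lambda_j(\omega_2)/\lambda_j(\omega_1)\to1$ as $j\to\infty$.

By Sturm comparison, the number of zeros of $\varphi_{j,\omega}$ in $(0,\sigma_p(\omega))$ is
$$\frac{\sigma_p(\omega)\sqrt{\lambda_j(\omega)}}\pi+O(1)\qquad(j\to\infty).$$
Lemma 2.2 gives $\sigma_p(\omega_1)>\sigma_p(\omega_2)$. So, for large $j$, this number differs at $\omega_1$ and $\omega_2$. The zeros are simple and cannot pass through $0$. Hence $\varphi_{j,\omega}(\sigma_p(\omega))=0$ for some $\omega\in[\omega_1,\omega_2]$. This proves (iv).

Finally, let $\gamma\neq0$. The rows have distinct laws by (3), (4) and Lemma 2.1(b). For $\tau\neq0$, the ratio $1+\tau T$ is nonconstant and lies between two positive constants. No ratio of two index-zero densities has this property, so the row is generic. $\square$

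### 3.2. Joint chance constraints case

Condition (2) of Theorem 2.9 cannot be dropped.

**Proposition 3.2.** *Let $K\ge2$ and $0<\tilde\omega<\omega$. There is an Archimedean copula $\tilde C$ such that, for every $p$ close enough to $1$, the following two models have the same feasible set for some $\tilde p\in(1/2,p)$:*

- *rows $H_\omega(\mu_i,\gamma_i,\Lambda_i)$, the product copula, and level $p$;*
- *rows $H_{\tilde\omega}(\mu_i,\gamma_i,\Lambda_i)$, the copula $\tilde C$, and level $\tilde p$.*

*The same statement holds for the Gaussian rows $N_n(\mu_i,\Lambda_i/\omega)$ and $N_n(\mu_i,\Lambda_i/\tilde\omega)$.*

*Proof.* By (6), $h_{i,x}=h:=\Pi_{\tilde\omega}\circ\Pi_\omega^{-1}$ for all $i$ and $x$. Put $g(s)=-\log h(e^{-s})$.

It suffices to find a generator with $\tilde\psi^{-1}=e^{-g}$ on some interval $[0,\eta]$. Indeed, then $\tilde\psi(h(u))=-\log u$ for $u\ge e^{-\eta}$. The two constraints are therefore equivalent for $p>e^{-\eta}$ and $\tilde p=h(p)$. Lemma 2.2 gives $1/2<\tilde p<p$.

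For $\sigma>0$, let $r=\cosh\sigma$ and $m(r)=(r^2-1)^{-1/2}$. Then
$$1-\Pi_\omega(\sigma)=c_\omega e^{-\omega r}\int_0^\infty e^{-\omega z}m(r+z)\,dz,\qquad \frac{m^{(k)}(r)}{m(r)}=O(r^{-k}).$$
Consequently, the first derivative of $\ell_\omega(r)=\log(-\log\Pi_\omega(\sigma))$ tends to $-\omega$ as $r\to\infty$, and its higher derivatives tend to $0$. Since $\log g(e^\zeta)=\ell_{\tilde\omega}\circ\ell_\omega^{-1}(\zeta)$, we obtain
$$\frac{g(\eta s)}{g(\eta)}\longrightarrow s^\theta\quad\text{in }C^K[1,2]\text{ as }\eta\to0,\qquad\theta=\frac{\tilde\omega}\omega\in(0,1).\tag{12}$$
Taking $s=1$ shows that $(-1)^{k-1}g^{(k)}>0$ near $0$ for $1\le k\le K$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$g_\eta(s)=\chi(s/\eta)\,g(s)+\big(1-\chi(s/\eta)\big)\,g(\eta)\,(s/\eta)^\theta.$$
For small $\eta$, (12) gives $(-1)^{k-1}g_\eta^{(k)}>0$ on $(0,\infty)$ for $1\le k\le K$. By Faà di Bruno's formula, $f=e^{-g_\eta}$ satisfies $(-1)^kf^{(k)}\ge0$ for $0\le k\le K$. Moreover, $f$ is continuous, $f(0)=1$ and $f(\infty)=0$. By McNeil and Nešlehová [9, Theorem 2.2], every such function is the inverse generator of a $K$-dimensional Archimedean copula; see also [10] for $K=2$.

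In the Gaussian case the proof is the same, with $\Phi(\sqrt\omega\,\sigma)$ in place of $\Pi_\omega(\sigma)$, $r=\sigma^2/2$ and $m(r)=r^{-1/2}$. $\square$

## 4. Conclusion

For at least three normal mean-variance mixture rows with a fixed Archimedean copula, one generic row makes the feasible set $\mathcal M$ determine everything that enters the constraint, including the confidence level. Gaussian and index-zero rows instead allow an exact trade between tails, dependence and level. A single constraint at a single level need not determine its mixing law.

These are uniqueness results, and they give no stability estimate. Except for Theorem 2.10, they use all nonzero decisions and all right-hand sides. The variant of [12] in which the copula joins the Gaussian factors while the mixing variables stay random is covered in general only by Corollary 2.12. We do not know whether the extra conditions for two rows can be removed, or whether one individual constraint determines a bounded mixing law.
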